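# Cooperation Smooths the Probability Distribution of Distributed Optimization Strategies

Claude

*Autonomous unpublished manuscript*

***Abstract*—When diffusion and consensus strategies run on finite data, the steady-state distribution of the network can be concentrated on a set of volume zero. We prove that each agent nevertheless has a probability density, with any prescribed number of derivatives, for every sufficiently small constant step-size. The density is produced by the disagreement among the agents, under a rank condition on the slowest disagreement modes. No convexity or arithmetic condition is needed, and the result holds even when the centralized steady state is a point mass or a Bernoulli convolution. For strongly convex losses and step-size $\mu$, the normalized density is within $O(\sqrt\mu)$ of the centralized Gaussian, both in total variation and uniformly with its derivatives. This yields an almost-sure law for how often a single run enters arbitrarily small neighborhoods of the solution.**

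***Index Terms*—Diffusion strategy, consensus strategy, steady-state distribution, absolute continuity, local limit theorem, fractal uncertainty principle**

## I. Introduction

Networked agents that learn with a constant step-size $\mu$ fluctuate forever around the desired solution $w^o$. To describe a single run of such a network, Chen and Sayed [1] studied the steady-state iterate $\boldsymbol w_k$ of agent $k$. They found that, after normalization, its distribution function approaches that of a Gaussian with the centralized covariance. This supports calculations of the form

$$\Pr\{\boldsymbol w_k\in \mathcal B\}\approx \mathcal N(w^o,\mu\Pi)(\mathcal B) \tag{1}$$

for regular sets $\mathcal B$ at the scale $\sqrt\mu$. It does not describe finer events, such as how closely a run approaches $w^o$. Nor does it say whether $\boldsymbol w_k$ has a density.

With finite data this is a real difficulty, because the steady state is then the invariant measure of an iterated function system and can be fractal [2]. Already the recursion

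$$\boldsymbol w_i=(1-\mu)\boldsymbol w_{i-1}\pm\mu \tag{2}$$

with random signs produces a Bernoulli convolution. This measure has a density for almost every $\mu<1/2$. However, it is singular when $1/(1-\mu)$ is a Pisot number in $(1,2)$, and its Fourier transform has no power decay when $1/(1-\mu)$ is a Salem number [3]. A $C^1$ density for *every* small $\mu$ in (2) would therefore keep Salem numbers away from one, which is a case of Lehmer's problem. We show that networks have a smoothing mechanism that (2) lacks, and that it works for every small step-size.

The study of steady-state distributions goes back to [4], [5] for LMS. Since [1], the stationary bias and covariance of decentralized stochastic gradient descent have been expanded in [6]. Gaussian approximations have been quantified in Wasserstein distance for one agent [7], and in Kolmogorov distance for networked agents [8]. Neither distance controls total variation. In fractal geometry, densities are known for self-similar measures under arithmetic or separation conditions [9], [10], and smooth densities are known under a spectral gap for the rotations [11]. Projections of certain planar self-affine measures are treated in [12]. These results do not cover the nonlinear, non-conformal maps generated by a network.

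Our argument borrows two ideas. The principle that non-integrability can overcome weak contraction and create a density comes from Tsujii [13] and Avila, Gouëzel and Tsujii [14]. Lemma 5 adapts Dolgopyat's cancellation method [15], in the form developed by Dyatlov and Jin [16].

## II. Distributed Stochastic Optimization

As in [1], each of $N$ agents updates a vector in $\mathbb R^M$ by

$$\boldsymbol\phi_{k,i-1}=\sum_{l}a_{1,lk}\boldsymbol w_{l,i-1} \tag{3}$$

$$\boldsymbol\psi_{k,i}=\sum_l a_{0,lk}\boldsymbol\phi_{l,i-1}-\mu q_k\,s_k(\boldsymbol\phi_{k,i-1};\boldsymbol\omega_i) \tag{4}$$

$$\boldsymbol w_{k,i}=\sum_l a_{2,lk}\boldsymbol\psi_{l,i}. \tag{5}$$

The numbers $q_k>0$ are fixed, and the matrices $A_j=[a_{j,lk}]$ are left-stochastic. The variable $\boldsymbol\omega_i$ lists the samples drawn by all agents at time $i$, and $s_k$ is typically a sample gradient. Consensus and both forms of diffusion are special cases.

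Put $A=A_1A_0A_2$, $\mathcal A=A\otimes I_M$ and $\mathcal A_j=A_j\otimes I_M$. Let $A\theta=\theta$ with $\mathbb 1^T\theta=1$, and set $p_k=q_k[A_2\theta]_k$. The centralized counterpart of (3)–(5) is

$$\boldsymbol w_i=\boldsymbol w_{i-1}-\mu\sum_kp_ks_k(\boldsymbol w_{i-1};\boldsymbol\omega_i). \tag{6}$$

## III. Modeling Assumptions

*Assumption 1 (Network):* The matrix $A$ is primitive, and its second largest eigenvalue modulus $\rho$ is positive. ■

The condition $\rho>0$ excludes only those networks in which repeated combination reaches exact agreement in finitely many steps.

*Assumption 2 (Finite data):* The $\boldsymbol\omega_i$ are i.i.d. in a finite set $\Omega$, whose elements, called *letters*, have positive probabilities. Each $s_k(\cdot;\omega)$ is $C^\infty$. ■

*Assumption 3 (Slowest modes: Excitation):* Let $w\in\mathbb R^M$ and $0\ne\zeta\in\mathbb R^M$. Let $u,v\in\mathbb C^{NM}$ be eigenvectors of $\mathcal A$ and $\mathcal A^T$, respectively, for eigenvalues of modulus $\rho$. For every such choice, neither of the following is constant in $\omega$:

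$$\sum_kq_k[\mathcal A_2u]_k^T\,s_k(w;\omega),\qquad \sum_kp_k\,\zeta^T\nabla s_k(w;\omega)\,[\mathcal A_1^Tv]_k. \tag{7}$$

■

This is the eigenvector test of control theory: the gradient noise controls the slowest disagreement modes, and the Hessian noise observes them. It holds if the agents sample independently, all $p_k>0$, and neither $\zeta^Ts_k(w;\omega)$ nor $\zeta^T\nabla s_k(w;\omega)\zeta'$ is constant in $\omega$ for any $w$ and nonzero $\zeta,\zeta'$. An example is regularized LMS with independent, nonconstant measurement noise and at least $2M$ generic regressors per agent. Models with deterministic Hessians are excluded.

These three assumptions suffice for smoothness. For the Gaussian limit we add two more.

*Assumption 4 (Update vector: Monotonicity):* Each $s_k(\cdot;\omega)$ is Lipschitz and strongly monotone. ■

Then $\sum_kp_k\mathbb Es_k(w;\boldsymbol\omega)$ has a unique zero $w^o$. Let $H$ be its Jacobian there.

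*Assumption 5 (Gradient noise):* The covariance $\Sigma$ of $\sum_kp_ks_k(w^o;\boldsymbol\omega)$ is nonsingular. ■

The matrix $\Pi$ in (1) is the solution of $H\Pi+\Pi H^T=\Sigma$.

## IV. Summary of Main Results

Fix an integer $r\ge0$. Theorem 1 below shows that, under Assumptions 1–3, every stationary distribution in a given bounded set has $C^r$ marginal densities, for all small $\mu$.

Under Assumptions 1–5, let $f_k$ be the density of $(\boldsymbol w_k-w^o)/\sqrt\mu$, and let $f_\Pi$ be that of $\mathcal N(0,\Pi)$. Theorem 2 gives

$$\|f_k-f_\Pi\|_{C^r}+\|f_k-f_\Pi\|_{L^1}\le C\sqrt\mu. \tag{8}$$

Thus (1) holds with error $O(\sqrt\mu)$ for *every Borel set*. Within distance $O(\sqrt\mu)$ of $w^o$, it holds with *relative* error $O(\sqrt\mu)$, however small the set is.

Corollary 1 returns to a single run. Let $\mathcal B_i$ be balls centered at $w^o$ whose radii tend to zero. If their volumes are summable, then $\boldsymbol w_{k,i}\in\mathcal B_i$ only finitely often. Otherwise, almost surely,

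$$\lim_{n\to\infty}\frac{\#\{i\le n:\boldsymbol w_{k,i}\in\mathcal B_i\}}{\sum_{i\le n}\operatorname{vol}\mathcal B_i}=\frac{f_k(0)}{\mu^{M/2}}=\frac{1+O(\sqrt\mu)}{\sqrt{\det(2\pi\mu\Pi)}}. \tag{9}$$

The smoothness is not inherited from the centralized recursion. Take $N=2$, $M=1$, $q_k=1$, $A_1=A_0=I$, and $A_2$ symmetric with eigenvalues $1$ and $\rho\in(0,1)$. For independent random signs $\omega=(a,b,c)$, let

$$s_1=(1+a/2)w-b-\sigma c,\qquad s_2=(1-a/2)w+b-\sigma c. \tag{10}$$

The expressions in (7) are nonzero multiples of $aw-2b$ and $a$, so Assumptions 1–4 hold. For $\sigma=0$, the centralized steady state is a point mass. For $\sigma=1$, recursion (6) is exactly (2). In both cases each agent has a $C^r$ density for every small $\mu$.

The smoothness is not inherited from the joint distribution either. Its support is covered by its $|\Omega|$ images under the updates, and each update multiplies volume by at most $|\det A|^M+O(\mu)$. In (10) with $\rho<1/8$, the support therefore has area zero for all small $\mu$.

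## V. Arguments and Analysis

We estimate $\mathbb Ee^{\mathrm i\xi^T\boldsymbol w_k}$ in three ranges of $R=|\xi|$:

- For $R\ge\mu^{-1.99}$, disagreement forces decay like any prescribed power of $R$ (Lemmas 1–6). This is the main step.
- For $\mu^{-1/2-\kappa}\le R\le\mu^{-1.99}$, the same decay comes from the interaction of drift and noise (Lemma 8).
- For smaller $R$, the characteristic function is nearly Gaussian (Lemma 9).

Constants $C,c>0$ may depend on the model and on the fixed exponents, but not on $\mu$, $\xi$ or the letters. The step-size is taken small after all constants are fixed. We write $R^{o(1)}$ for a quantity that is at most $R^\epsilon$, for any given $\epsilon>0$, once $\mu$ is small. Since $R\ge\mu^{-1/2}$ wherever we use this notation, it covers $C$, $\log R$ and $e^{C\mu\log R}$. Vector and operator norms are written $|\cdot|$, and the $L^2$ norm is written $\|\cdot\|$.

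### A. Slow and fast variables

Write the network state as $\mathbb 1\otimes z+\mu y$, where $z=\sum_k\theta_kw_k$ and $y\in\mathcal Y=\{y:\sum_k\theta_ky_k=0\}$. Then $w_k=z+\mu y_k$, and one update is

$$z'=z+\mu g_\omega(z,\mu y),\qquad y'=\Lambda y+h_\omega(z,\mu y). \tag{11}$$

Here $\Lambda=\mathcal A^T|_{\mathcal Y}$ has spectral radius $\rho$, and

$$g_\omega(z,Y)=-\sum_kp_ks_k(z+[\mathcal A_1^TY]_k;\omega),$$

$$h_\omega(z,Y)=-\big((I-\mathbb 1\theta^T)\otimes I_M\big)\mathcal A_2^T\operatorname{col}\{q_ks_k(z+[\mathcal A_1^TY]_k;\omega)\}.$$

Consider a stationary distribution supported in a given bounded set. Inside $g_\omega$ and $h_\omega$, replace $z$ and $Y$ by smooth functions of $z$ and of $Y$ that equal the identity on large balls and are bounded together with all their derivatives. This does not change the stationary chain. We may therefore assume that $g_\omega$, $h_\omega$ and all their derivatives are bounded.

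Put $D=\dim\mathcal Y$, $\rho_+=\rho^{0.995}$ and $\rho_-=\rho_+^{1.01}$, so that $\rho_+^2<\rho_-<\rho<\rho_+$. Split $\mathcal Y=E\oplus E'$ into invariant subspaces, with $E$ corresponding to the eigenvalues of modulus $\rho$. Choose an inner product for which $E\perp E'$, and for which the singular values of $\Lambda|_E$ lie in $(\rho_-,\rho_+)$ and exceed the norm of $\Lambda|_{E'}$. Let $P_E$ be the projection onto $E$. By (11), $|y|\le C$ in steady state.

Call a matrix *admissible* if it equals $\Lambda+O(\mu)$.

*Lemma 1 (Matrix products):* Let $\Gamma$ be a product of admissible matrices, possibly empty. Let $\Gamma'$ arise by attaching $d$ more admissible factors, on either or both sides. Then

$$c\rho_-^d|\Gamma|\le|\Gamma'|\le\rho_+^d|\Gamma|,\qquad |P_E\Gamma P_E|\ge c|\Gamma|.$$

*Proof:* The upper bound is clear. Admissible matrices and their transposes preserve the cone $\{v:|v-P_Ev|\le|P_Ev|\}$, and on it they multiply $|P_Ev|$ by at least $\rho_-$. Every unit vector is a difference of two cone vectors of norm at most $3$. Hence some cone vector with $|v|\le3$ satisfies $|\Gamma v|\ge|\Gamma|/2$. This gives the lower bound for factors on the left, and transposition gives it for factors on the right.

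The same observation for $\Gamma^T$ gives $|\Gamma P_E|=|P_E\Gamma^T|\ge c|\Gamma|$. Since $\Gamma E$ lies in the cone, the last claim follows. ∎

We follow whole graphs $y=\gamma(z)$ through the recursion. For an integer $s\ge2$, let $\mathcal G$ be the set of $\gamma:\mathbb R^M\to\mathcal Y$ with $\|\gamma\|_{C^{s+1}}\le b$. We call

$$T_{\omega,\gamma}(z)=z+\mu g_\omega(z,\mu\gamma(z))$$

a *slow map*. It is a diffeomorphism within $O(\mu)$ of the identity in $C^{s+1}$.

*Lemma 2 (Graph transform):* For large $b$ and small $\mu$, update (11) carries the graph of each $\gamma\in\mathcal G$ onto the graph of some $F_\omega\gamma\in\mathcal G$. In the $C^1$ norm, $\gamma\mapsto F_\omega\gamma$ is $\rho_+$-Lipschitz and $\gamma\mapsto T_{\omega,\gamma}$ is $C\mu^2$-Lipschitz.

*Proof:* We have $F_\omega\gamma=(\Lambda\gamma+h_\omega(\cdot,\mu\gamma))\circ T_{\omega,\gamma}^{-1}$. Its $C^{s+1}$ norm is at most $|\Lambda|b+\|h_\omega(\cdot,0)\|_{C^{s+1}}+C_b\mu$, which is at most $b$. The claim about $T_{\omega,\gamma}$ follows from its definition, and the $C^2$ bounds transfer it to the inverse. Consequently $F_\omega$ has Lipschitz constant at most $|\Lambda|+C\mu\le\rho_+$. ∎

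We take $b$ large enough that $|y|\le b$ in steady state.

### B. Reduction to one cycle

Fix $K\ge1$ and $\kappa\in(0,1)$. Put

$$\delta=10^{-4}\kappa,\qquad K_1=2K+2M+5,\qquad s=\lceil(K_1+6)/\delta\rceil.$$

Let $\Psi(z,y)=\chi(z)e^{\mathrm i\xi^T(z+\mu y_k)}$, where $\chi$ is a fixed smooth cutoff with compact support. Start (11) at any $(z_0,y_0)$ with $|y_0|\le b$.

Divide $n$ iterations into $Q$ *cycles*. Each cycle ends with a *buffer* of $L=\lceil(K+3)\log R/\log(1/\rho_+)\rceil$ letters, and we condition on all buffers. We always arrange that $e^{C\mu n}=R^{o(1)}$.

Let $\gamma^{(0)}\equiv y_0$, and let $\gamma^{(j)}$ be the image of the zero graph under buffer $j$. Let $S_j$ be the composition of the slow maps in cycle $j$, started from $\gamma^{(j-1)}$. The maps $S_j$ are conditionally independent.

By Lemma 2, the true graph after cycle $j$ is within $C\rho_+^L$ of $\gamma^{(j)}$. Using the $S_j$ therefore changes $z_n$ by at most $Cn\mu^2e^{C\mu n}\rho_+^L$. With $W_ju=\mathbb E[u\circ S_j]$ and $u_0=\Psi(\cdot,\gamma^{(Q)}(\cdot))$, we obtain

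$$\mathbb E[\Psi(z_n,y_n)\mid\text{buffers}]=(W_1\cdots W_Qu_0)(z_0)+O(R^{-K-1}). \tag{12}$$

Now let $u$ be any average of functions $u_0\circ T$, where $T$ is a composition of at most $n$ slow maps. For integers $|j|\le s$, composition with a slow map has norm at most $1+C\mu$ on the Sobolev space $H^j$, by the chain rule and duality. Moreover, $u_0$ is a smoothly cut off plane wave composed with $\mathrm{id}+\mu\gamma_k^{(Q)}$. Hence $\|u\|_{H^j}\le R^{j+1}$.

Taking $j=\pm s$ shows that the part of $u$ with frequencies outside the *band* $R^{1-\delta}\le|\zeta|\le R^{1+\delta}$ has $H^2$ norm at most $R^{-K_1-2}$. If $\|u\|\ge R^{-K_1-1}$, this part has relative size at most $1/R$, and

$$cR^{1-\delta}\|u\|\le\|\nabla u\|\le CR^{1+\delta}\|u\|,\qquad\|\nabla^2u\|\le CR^{2+2\delta}\|u\|. \tag{13}$$

*Lemma 3 (Reduction):* Suppose each $W_j$ in (12) multiplies the norm of its input by at most $\Theta$ whenever that norm is at least $R^{-K_1}$. If $\Theta^Q\le R^{-K_1-1}$, then $|\mathbb E\Psi|\le R^{-K}/2$ in steady state.

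*Proof:* The norm must fall below $R^{-K_1}$, and afterwards it can grow only by a factor $R^{o(1)}$. The final function thus satisfies

$$\|u\|_\infty\le C\|u\|^{1/2}\|u\|_{H^{2M}}^{1/2}\le R^{-K-1}.$$

Average (12) over the buffers and over a stationary initial state. ∎

We also need a comparison inequality. If $S,S'$ are diffeomorphisms whose inverses have Jacobian determinants at most $J_0^2$, then

$$\|u\circ S-u\circ S'\|\le CJ_0\|S-S'\|_\infty\|\nabla u\|. \tag{14}$$

It follows from the pointwise bound $|u(x)-u(x')|\le C|x-x'|(\mathcal M|\nabla u|(x)+\mathcal M|\nabla u|(x'))$ in [17], since the Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2$.

### C. Smoothing by disagreement

A past sample leaves a trace in $y$, and a later random Hessian transfers that trace to $z$. We now isolate this interaction.

Let a cycle consist, in order, of a word $\beta$ of $\ell\ge D$ letters, a middle word of $m$ letters, a word $\alpha$ of $\ell$ letters, and the buffer. Fix the middle word. Let $\gamma_\beta$ be the graph just before $\alpha$, and let $\gamma_*$ be this graph for one fixed choice of $\beta$. Let $Z_\alpha(z,y)$ be the slow coordinate reached from $(z,y)$ after $\alpha$ and the buffer. Define

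$$T_\alpha=Z_\alpha(\cdot,\gamma_*),\qquad \sigma_\alpha=(\nabla T_\alpha)^{-1}\partial_yZ_\alpha(\cdot,\gamma_*),\qquad V_{\alpha\beta}=\sigma_\alpha(\gamma_\beta-\gamma_*).$$

For fixed $z$ and $\zeta\neq0$, consider the phase $\Phi(\alpha,\beta)=\zeta^TV_{\alpha\beta}(z)$.

We read $\alpha$ forward in time and $\beta$ backward, and write $\alpha\in I$ when $I$ is a prefix of $\alpha$. For prefixes $I,J$, put

$$\Delta(I,J)=\max_{\alpha,\alpha'\in I,\ \beta,\beta'\in J}|\Phi(\alpha,\beta)-\Phi(\alpha',\beta)-\Phi(\alpha,\beta')+\Phi(\alpha',\beta')|,$$

and let $B=\Delta(\emptyset,\emptyset)$. Call a prefix *short* if its length is at most $\ell-D$.

*Lemma 4 (Interaction at every scale):* We have

$$c\mu^2|\zeta|\rho_-^m\le B\le C\mu^2|\zeta|\rho_+^m. \tag{15}$$

If $I,J$ are short and $I',J'$ extend them by $d$ letters in total, then

$$C_0^{-1}\rho_-^d\Delta(I,J)\le\Delta(I',J')\le C_0\rho_+^d\Delta(I,J), \tag{16}$$

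where the lower bound requires $I',J'$ to be short. The constants, including $C_0\ge1$, are uniform in $z,\zeta,\ell,m$ and the fixed letters.

*Proof:* Along a step from $\gamma$ to $F_\omega\gamma$, use as fast coordinate the displacement $v$ from the current graph. For bounded $v$, the step becomes

$$z'=T_{\omega,\gamma}(z)+\mu^2Gv+O(\mu^3|v|^2),\qquad v'=\Lambda'v+O(\mu^2|v|^2), \tag{17}$$

where $G=\partial_Yg_\omega(z,0)+O(\mu)$ and $\Lambda'$ is admissible.

*Dependence on $\alpha$.* Follow $(z,\gamma_*(z))$ under the letters $\omega_1,\omega_2,\dots$ of $\alpha$ and the buffer. At step $j$, let $z_j$ be the slow coordinate reached, $G_j,\Lambda_j$ the matrices in (17), and $T'_j$ the derivative of the slow map. Put $\zeta_j^T=\zeta^T(T'_j\cdots T'_1)^{-1}$. The linearized steps are block triangular, so

$$\zeta^T\sigma_\alpha(z)=\mu^2\sum_{j\ge1}\zeta_j^TG_j\Lambda_{j-1}\cdots\Lambda_1.$$

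Let $I$ have length $a$. All quantities with index at most $a$ depend only on $I$. For $\alpha\in I$, the last expression is therefore a constant plus $\mu^2x_\alpha^T\Gamma_I$, where $\Gamma_I=\Lambda_a\cdots\Lambda_1$ and

$$x_\alpha^T=\zeta_a^T\sum_{j\ge0}\partial_Yg_{\omega_{a+j+1}}(z_a,0)\Lambda^j+O(\mu|\zeta_a|). \tag{18}$$

Indeed, the error in term $j$ is at most $C\mu(j+1)e^{C\mu j}\rho_+^j|\zeta_a|$, and these errors are summable.

*Dependence on $\beta$.* Choose any reference word in $J$. Consider its graphs during the last $n'=|J|+m$ steps before $\alpha$, and the orbit $z^0,\dots,z^{n'}=z$ along them. Let $\Lambda^{(t)}$ be the corresponding matrices in (17).

For $\beta\in J$, the graph at step $t$ differs from the reference graph by a function of $C^1$ norm at most $C\rho_+^t$. Let $e_\beta^t$ be the value of this function at $z^t$. By (17) and this $C^1$ bound,

$$e_\beta^t=\Lambda^{(t)}e_\beta^{t-1}+O(\mu^2\rho_+^{2t}).$$

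Put $\Gamma=\Gamma_I\Lambda^{(n')}\cdots\Lambda^{(1)}$. By Lemma 1, deleting its $t$ rightmost factors leaves a matrix of norm at most $C\rho_-^{-t}|\Gamma|$. Since $\rho_+^2<\rho_-$, summing the errors gives $\Gamma_Ie_\beta^{n'}=\Gamma e_\beta^0+O(\mu^2|\Gamma|)$. The mixed difference of $\Phi$ is thus

$$\mu^2(x_\alpha-x_{\alpha'})^T\big[\Gamma(e_\beta^0-e_{\beta'}^0)+O(\mu^2|\Gamma|)\big]. \tag{19}$$

In particular, $\Delta(I,J)\le C\mu^2|\zeta_a||\Gamma|$ for all $I,J$.

*Lower bound.* Suppose $I,J$ are short. By changing single letters we can realize, for any $0\le j,j'<D$ and any two pairs of letters,

$$(x_\alpha-x_{\alpha'})^T=\zeta_a^T(\partial_Yg_\omega-\partial_Yg_{\omega'})(z_a,0)\Lambda^j+O(\mu|\zeta_a|),$$

$$e_\beta^0-e_{\beta'}^0=\Lambda^{j'}(h_{\omega''}-h_{\omega'''})(z^0,0)+O(\mu).$$

The projections onto $E$ of the leading vectors span $E$. Otherwise their span would be a proper invariant subspace. Its annihilator would contain a left eigenvector, making the first expression in (7) constant. Likewise, by the second expression in (7), the leading row vectors span the dual of $E$.

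Both spanning properties are uniform in $z_a$, $z^0$ and $\zeta_a/|\zeta_a|$, because the truncated arguments range over a compact set. Also, $P_E$ is a polynomial in $\Lambda$. By Cayley–Hamilton, the projected vectors are therefore bounded linear combinations of the unprojected ones, and the same holds for the row vectors. Some choice in (19) thus has modulus at least $\mu^2|\zeta_a|(c|P_E\Gamma P_E|-C\mu|\Gamma|)$. Lemma 1 gives

$$c\mu^2|\zeta_a||\Gamma|\le\Delta(I,J)\le C\mu^2|\zeta_a||\Gamma|.$$

Finally, absorb the scalars $|\zeta_j|/|\zeta_{j-1}|=1+O(\mu)$ into the admissible factors $\Lambda_j$, and use the same reference word for $J$ and $J'$. Then (15) and (16) follow from Lemma 1. ∎

*Lemma 5 (Cancellation):* Define $\mathcal KF(\alpha)=\mathbb E_\beta[F(\beta)e^{\mathrm i\Phi(\alpha,\beta)}]$ on the $L^2$ space of random words.

(a) If $\ell=D$ and $B\le1$, then $|\mathcal K|\le1-cB^2$.

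(b) If $1\le B\le\rho_+^{-\ell/2}$, then $|\mathcal K|\le CB^{-c}$.

*Proof:* (a) Let $\|F\|=1$ and $\|\mathcal KF\|^2=1-\epsilon^2$. Then $\mathbb E|F(\beta)e^{\mathrm i\Phi(\alpha,\beta)}-\mathcal KF(\alpha)|^2=\epsilon^2$. All words have probability at least $c$, so each of these differences is $O(\epsilon)$. For small $\epsilon$, it follows that $|F|=1+O(\epsilon)$ and

$$\Phi(\alpha,\beta)=\arg\mathcal KF(\alpha)-\arg F(\beta)+O(\epsilon)\pmod{2\pi}.$$

Taking mixed differences gives $B\le C\epsilon$.

(b) We may assume $\ell$ is large, since otherwise $B$ is bounded. The prefixes used in the induction below have length at most $\ell/2+C$, so they are short. Choose $\beta_J\in J$ for each $J$, and put

$$f_J(\alpha)=\mathbb E\big[F(\beta)e^{\mathrm i(\Phi(\alpha,\beta)-\Phi(\alpha,\beta_J))}\mid\beta\in J\big].$$

When $J^*$ is partitioned into cells $J$,

$$f_{J^*}=\mathbb E[X_J\mid J^*],\qquad X_J(\alpha)=e^{\mathrm i(\Phi(\alpha,\beta_J)-\Phi(\alpha,\beta_{J^*}))}f_J(\alpha). \tag{20}$$

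Set $c_1=\rho_-/C_0$. Choose $\vartheta>0$ much smaller than $c_1$, and put $\lambda=\vartheta/(4C_0)$. Say that a number $a$ *bounds* $(I,J)$ if $|f_J|\le a$ on $I$, and $|f_J(\alpha)-f_J(\alpha')|\le\vartheta a\rho_+^d$ whenever $\alpha,\alpha'\in I$ share $d$ further letters.

Suppose $a_J$ bounds $(I,J)$ for each cell, and $I'$ extends $I$ by $d'\ge0$ letters. For $\alpha,\alpha'\in I'$ sharing $d$ further letters, (16) and (20) give

$$|f_{J^*}(\alpha)-f_{J^*}(\alpha')|\le\big(C_0\Delta(I',J^*)+\vartheta\rho_+^{d'}\big)\rho_+^d\,\mathbb E[a_J\mid J^*]. \tag{21}$$

Let $\mathcal P_x(I)$ be the partition into the minimal prefixes $J$ with $\Delta(I,J)\le x$. We construct bounds on the cells of $\mathcal P_\lambda(I)$ while extending $I$ by $d_0$ letters at a time, and show that their mean square decreases geometrically. For $I=\emptyset$, the numbers $\mathbb E[|F|\mid J]$ are bounds, by (16).

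*Gain on one cell.* Suppose $\Delta(I,\emptyset)>1$ and bounds $a_J$ are given on $\mathcal P_\lambda(I)$. Fix $J^*\in\mathcal P_1(I)$, and put $\hat a^2=\mathbb E[a_J^2\mid J^*]$. By (16), we have $c_1\le\Delta(I,J^*)\le1$. Also, each cell in $J^*$ has bounded relative depth, and hence conditional probability at least some constant $p_*>0$.

Take $\alpha_1,\alpha_2,\beta_1,\beta_2$ attaining $\Delta(I,J^*)$, and let $J_1,J_2$ be the cells of $\beta_1,\beta_2$. Replacing these two words by $\beta_{J_1},\beta_{J_2}$ changes the mixed difference by at most $2\lambda$. Its modulus then lies in $[c_1/2,3/2]$.

We claim that $|f_{J^*}|\le(1-2c_2)\hat a$ at $\alpha_1$ or at $\alpha_2$, for a small constant $c_2>0$. Otherwise $\hat a>0$ and, at both points,

$$\mathbb E\big[(a_J^2-|X_J|^2)+|X_J-f_{J^*}|^2\mid J^*\big]=\hat a^2-|f_{J^*}|^2\le4c_2\hat a^2.$$

Both terms in the expectation are nonnegative. For $J=J_1,J_2$ and small $c_2$, we get

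$$|X_J-f_{J^*}|\le2\sqrt{c_2/p_*}\,\hat a,\qquad |X_J|\ge\hat a/2,\qquad a_J\le2\hat a.$$

Thus the arguments of $X_{J_1}$ and $X_{J_2}$ agree up to $O(\sqrt{c_2/p_*})$ at both points. The arguments of $f_{J_1}$ and $f_{J_2}$ each change by $O(\vartheta)$ between the two points. By (20), the mixed difference is $O(\vartheta+\sqrt{c_2/p_*})$ modulo $2\pi$, with an absolute constant. This is a contradiction for small $\vartheta$ and then small $c_2$.

Choose $d_0$ with $(C_0+1)\rho_+^{d_0}\le\min(c_2,\lambda)$. By (21), $|f_{J^*}|\le(1-c_2)\hat a$ on an entire extension $I'$ of $I$ by $d_0$ letters. Put $a^*(I',J^*)=(1-c_2)\hat a$ for this extension, and $a^*(I',J^*)=\hat a$ for the others. Each extension has conditional probability bounded below, so

$$\mathbb E_{I'}\,a^*(I',J^*)^2\le(1-c_3)\hat a^2 \tag{22}$$

for a constant $c_3>0$.

*Merging cells.* Since $\Delta(I',J^*)\le C_0\rho_+^{d_0}\le\lambda$, each $J'\in\mathcal P_\lambda(I')$ is a union of cells $J^*$. Put $a'=\mathbb E[a^*(I',J^*)\mid J']$. Then $|f_{J'}|\le a'$ on $I'$, and $\mathbb E[a_J\mid J']\le2a'$. Apply (21) to $J'$. Its first factor is at most $C_0\lambda+\vartheta\rho_+^{d_0}\le\vartheta/2$, so $a'$ bounds $(I',J')$. By Jensen's inequality and (22), the mean square of the bounds has been multiplied by at most $1-c_3$.

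By (16), the induction continues as long as $C_0^{-1}\rho_-^{|I|}B>1$, which allows at least $c\log B-C$ steps. At every stage $\|\mathcal KF\|^2$ is at most the mean square of the bounds, and initially that mean square is at most $\|F\|^2$. This proves (b). ∎

*Lemma 6 (High frequencies):* Under Assumptions 1–3, for small $\mu$ and all $R\ge\mu^{-1.99}$, we have $|\mathbb Ee^{\mathrm i\xi^T\boldsymbol w_k}|\le R^{-K}$.

*Proof:* Take $\chi=1$ on the stationary support. Consider a cycle of length $n_0=O(\log R)$ with $\mu^2\rho_+^m\le R^{-0.95}$. Let $\mathcal K_*$ be the supremum of $|\mathcal K|$ over middle words, points $z$, and $R^{1-\delta}/2\le|\zeta|\le2R^{1+\delta}$. We first show that the inputs considered in Lemma 3 satisfy

$$\|Wu\|\le e^{C\mu n_0}(\mathcal K_*+R^{-1/3})\|u\|. \tag{23}$$

It suffices to treat a fixed middle word. The map of the cycle is $Z_\alpha(\cdot,\gamma_\beta)$, preceded by slow maps that do not depend on $\alpha$. Therefore

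$$\|Wu\|^2\le e^{C\mu n_0}\,\mathbb E_\beta\big\|\mathbb E_\alpha\,u\circ Z_\alpha(\cdot,\gamma_\beta)\big\|^2. \tag{24}$$

In the variables $(z,\mu y)$, each update is $\operatorname{diag}(I,\Lambda)$ plus $\mu$ times a map with bounded derivatives. The first two derivatives of a composition thus differ from those of its linear part by at most $C\mu n_0e^{C\mu n_0}=\mu R^{o(1)}$. It follows that

$$|\partial_yZ_\alpha|+|\partial_z\partial_yZ_\alpha|\le\mu^2R^{o(1)},\qquad|\partial_y^2Z_\alpha|\le\mu^3R^{o(1)}.$$

Since $\|\gamma_\beta-\gamma_*\|_{C^1}\le C\rho_+^m$, we have $\|V_{\alpha\beta}\|_{C^1}\le R^{-0.95+o(1)}$. Taylor's formula and $1/\mu\le R^{1/1.99}$ give

$$\|Z_\alpha(\cdot,\gamma_\beta)-T_\alpha\circ(\mathrm{id}+V_{\alpha\beta})\|_\infty\le\mu^3\rho_+^{2m}R^{o(1)}\le R^{-1.39}.$$

Let $u_\alpha$ be the part of $u\circ T_\alpha$ in the band. By (13) and (14), replacing $u\circ Z_\alpha(\cdot,\gamma_\beta)$ by $u_\alpha\circ(\mathrm{id}+V_{\alpha\beta})$ in (24) costs at most $R^{-0.38}\|u\|$ in norm.

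Next we freeze $V_{\alpha\beta}$ locally. Let $\phi(z)=R^{M/4}\phi_1(R^{1/2}z)$, where $\phi_1$ is a Schwartz function of unit norm with spectrum in the unit ball. Multiplying by $\phi(z-z')$ and integrating also over $z'$ preserves $L^2$ norms. Put $u_{\alpha,z'}=\phi(\cdot-z')u_\alpha$, and replace

$$\phi(z-z')\,u_\alpha(z+V_{\alpha\beta}(z))\quad\text{by}\quad u_{\alpha,z'}(z+V_{\alpha\beta}(z')).$$

Changing the argument of $u_\alpha$ costs $CR^{-1/2}\|V_{\alpha\beta}\|_{C^1}\|\nabla u_\alpha\|$, by (14) at fixed $z-z'$. Changing the argument of $\phi$ costs $CR^{1/2}\|V_{\alpha\beta}\|_\infty\|u_\alpha\|$. Both errors are at most $R^{-0.44}\|u\|$.

The spectrum of $u_{\alpha,z'}$ lies within $R^{1/2}$ of the band. Plancherel's identity and the norm bound for the transpose of $\mathcal K$ now give

$$\iint\mathbb E_\beta\big|\mathbb E_\alpha e^{\mathrm i\zeta^TV_{\alpha\beta}(z')}\widehat u_{\alpha,z'}(\zeta)\big|^2d\zeta\,dz'\le\mathcal K_*^2\,\mathbb E_\alpha\|u_\alpha\|^2.$$

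This proves (23). It remains to choose the parameters.

*Case $R\ge\mu^{-3}$.* Take the least $m$ with $\mu^2\rho_+^m\le R^{-0.95}$, and take $\ell=\lceil\log R/\log(1/\rho_+)\rceil$. Then $\rho_-^m\ge R^{-0.01}\rho_+^m$, and (15) gives $R^{0.03}\le B\le R^{1/2}$. Lemma 5(b) and (23) give $\Theta=R^{-c}$. A bounded number of cycles suffices in Lemma 3, so $n=O(\log R)$.

*Case $\mu^{-1.99}\le R\le\mu^{-3}$.* Take $\ell=D$ and the least $m\ge0$ with $\mu^2\rho_+^m\le R^{-1-2\delta}$. Whether $m=0$ or $m>0$, (15) gives $c\mu^{0.01+10\delta}\le B\le1$. Lemma 5(a) and (23) give $\Theta=1-\mu^{0.05}$. Take $Q=\lceil\mu^{-0.06}\rceil$, so that $\mu n\to0$.

In both cases $e^{C\mu n}=R^{o(1)}$, and Lemma 3 applies. ∎

### D. The Gaussian approximation

We now add Assumption 4 and shift the origin so that $w^o=0$. Put $\bar g(z)=\mathbb Eg_{\boldsymbol\omega}(z,0)$, so that $\bar g(0)=0$ and $\nabla\bar g(0)=-H$.

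*Lemma 7 (Stability):* Under Assumptions 1, 2 and 4, for small $\mu$, each update (3)–(5) is a $(1-c\mu)$-contraction in a fixed norm. The stationary distribution is unique, is supported in a ball independent of $\mu$, and satisfies

$$\Pr\{|z|>a\sqrt\mu\}\le Ce^{-ca^2}\qquad(a>0). \tag{25}$$

*Proof:* In the variables $(z,Y)=(z,\mu y)$, the derivative of an untruncated update has diagonal blocks of norm at most $1-c\mu$ and $\rho_+$, and off-diagonal blocks of size $O(\mu)$. Young's inequality gives contraction for the norm $(|z|^2+|Y|^2)^{1/2}$. Each update moves the origin by $O(\mu)$, which gives the invariant ball and the unique stationary distribution.

Changing the letter $j$ steps in the past changes the stationary state by at most $C\mu(1-c\mu)^j$. The squares of these numbers sum to $O(\mu)$. The bounded differences inequality [18] therefore gives (25) for $z-\mathbb Ez$. Stationarity gives $\mathbb E\bar g(z)=O(\mu)$, hence $\bar g(\mathbb Ez)=O(\sqrt\mu)$. By strong monotonicity, $\mathbb Ez=O(\sqrt\mu)$. ∎

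*Lemma 8 (Intermediate frequencies):* Under Assumptions 1–5, the bound of Lemma 6 also holds for $\mu^{-1/2-\kappa}\le R\le\mu^{-1.99}$.

*Proof:* For two letters put $X=(g_\omega-g_{\omega'})(\cdot,0)$ and $b_{\omega\omega'}=(\nabla X)\bar g-(\nabla\bar g)X$. The vectors $b_{\omega\omega'}(0)=HX(0)$ span $\mathbb R^M$ by Assumption 5. Hence the $b_{\omega\omega'}(z)$ span uniformly on some ball $|z|\le3r_0$.

Take $\chi$ equal to one on $|z|\le r_0$ and supported in $|z|\le2r_0$. By (25), this cutoff changes the characteristic function by at most $R^{-K}/2$. We shall have $\mu n\to0$, so all functions below are supported in $|z|\le3r_0$.

Put $\tau=R^{-1-4\delta}$, $t=\lceil(\tau/\mu^2)^{2/3}\rceil$ and $\epsilon=R^{-5.5\delta}$. In the stated range, $t\ge R^{0.003}$ and $\mu t\le2R^{-\kappa/3}$. Both $t^{-1/2}$ and $\mu t$ are therefore $o(\epsilon^2)$.

Use cycles of $3t$ letters followed by the buffer. By (14), replacing every slow map of a cycle by $T_\omega=T_{\omega,0}$ has relative cost at most $Ct\mu^2R^{1+\delta}=o(\epsilon^2)$. Let $v_0$ be the input composed with the resulting buffer maps, normalized to have norm one. Put $v_{j+1}=\mathbb E[v_j\circ T_{\boldsymbol\omega}]$. We claim that $\|v_{3t}\|^2<1-\epsilon^2$.

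Suppose not. Then $\|v_j\|^2=1+O(\epsilon^2)$ for all $j\le3t$, and

$$\sum_{j<3t}\mathbb E\|v_j\circ T_{\boldsymbol\omega}-v_{j+1}\|^2\le\sum_{j<3t}\big((1+C\mu)\|v_j\|^2-\|v_{j+1}\|^2\big)\le2\epsilon^2.$$

Choose $j_1<t$ and $j_2\in[2t,3t)$ whose terms on the left are at most $2\epsilon^2/t$. Write $v=v_{j_1}$, $v'=v_{j_2}$ and $t'=j_2-j_1$. Composition with $T_\omega\circ T_{\omega'}^{-1}$ changes each of $v,v'$ by $O(\epsilon/\sqrt t)$. Composition with its $\lfloor\sqrt t\rfloor$-th iterate $U$ thus changes each by $O(\epsilon)$.

For a random composition $T$ of $t'$ maps $T_\omega$, we have $\mathbb E[v\circ T]=v'$ and

$$\mathbb E\|v\circ T-v'\|^2\le e^{C\mu t}\|v\|^2-\|v'\|^2\le C\epsilon^2.$$

By Markov's and Chebyshev's inequalities, some such $T$ has both $\|v\circ T-v'\|\le C\epsilon$ and letter frequencies within $C/\sqrt t$ of their probabilities. Then $v\circ U\circ T$ and $v\circ T\circ U$ are both within $C\epsilon$ of $v'$.

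In $C^2$, we have $U=\mathrm{id}+\mu\lfloor\sqrt t\rfloor(X+o(1))$ and $T=\mathrm{id}+\mu t'(\bar g+o(1))$. It follows that

$$U\circ T\circ(T\circ U)^{-1}=\mathrm{id}+V,\qquad V=\mu^2\lfloor\sqrt t\rfloor t'\,(b_{\omega\omega'}+o(1))$$

uniformly, with $\nabla V=o(1)$. The prefactor is comparable to $\tau$. Since $\|v\circ(\mathrm{id}+V)-v\|\le C\epsilon$, Taylor's formula and (13) give

$$\|V\cdot\nabla v\|\le C\epsilon+C\tau^2R^{2+2\delta}\le CR^{-5.5\delta}.$$

On the other hand, the spanning property gives $\|V\cdot\nabla v\|\ge c\tau\|\nabla v\|\ge cR^{-5\delta}$ for some pair of letters. This contradiction proves the claim.

We may thus take $\Theta=1-\epsilon^2/4$ and $Q=\lceil R^{12\delta}\rceil$. Then $\mu n\le CR^{12\delta-\kappa/3}\to0$, and Lemma 3 applies. ∎

*Lemma 9 (Low frequencies):* Under Assumptions 1–5, let $\varphi_0(\eta)=e^{-\eta^T\Pi\eta/2}$. There is a polynomial $P_k$, with degree and coefficients bounded uniformly in $\mu$, such that

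$$\mathbb Ee^{\mathrm i\eta^T\boldsymbol w_k/\sqrt\mu}=(1+\sqrt\mu P_k(\eta))\varphi_0(\eta)+O\big(\mu^{3/4}(1+|\eta|)^6\big). \tag{26}$$

*Proof:* Put $x=z/\sqrt\mu$ and $\varphi(\eta)=\mathbb Ee^{\mathrm i\eta^Tx}$. Every moment of $x$ is bounded uniformly in $\mu$, by (25). Define

$$\mathcal Df=\eta^TH\nabla f+\tfrac12\eta^T\Sigma\eta\,f,$$

so that $\mathcal D\varphi_0=0$. Expanding the stationarity identity $\mathbb E[e^{\mathrm i\eta^Tx}(e^{\mathrm i\sqrt\mu\eta^Tg_{\boldsymbol\omega}(z,\mu y)}-1)]=0$ and dividing by $\mu$ gives

$$\mathcal D\varphi=\sqrt\mu\,\mathbb E[P(\eta,x,y)e^{\mathrm i\eta^Tx}]+O\big(\mu|\eta|(1+|\eta|)^3\big). \tag{27}$$

Here $P$ is a fixed polynomial that vanishes at $\eta=0$ and has degree at most three in $\eta$. It is the sum of a part of degree at most two in $x$ and a part linear in $y$.

If $f(0)=0$, integration along $t\mapsto e^{-tH^T}\eta$ gives

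$$|f(\eta)|\le\int_0^\infty|\mathcal Df(e^{-tH^T}\eta)|\,dt. \tag{28}$$

Thus $\varphi-\varphi_0=O(\sqrt\mu(1+|\eta|)^3)$. Its fourth derivatives are bounded, so interpolation on unit balls bounds its first two derivatives by $C\mu^{1/4}(1+|\eta|)^3$.

During the last $\lceil\mu^{-1/4}\rceil$ steps, $x$ moves by $O(\mu^{1/4})$. By (11) and (25), $y$ is within $O(\sqrt\mu)$ in mean of a function of the letters of those steps alone. Independence then gives

$$\mathbb E[ye^{\mathrm i\eta^Tx}]=(\mathbb Ey)\varphi_0(\eta)+O\big(\mu^{1/4}(1+|\eta|)^3\big). \tag{29}$$

Substituting these estimates into (27) yields $\mathcal D\varphi=\sqrt\mu P'\varphi_0+O(\mu^{3/4}|\eta|(1+|\eta|)^5)$, where $P'$ is a polynomial with bounded degree and coefficients, and $P'(0)=0$. The polynomial $P''(\eta)=\int_0^\infty P'(e^{-tH^T}\eta)\,dt$ satisfies $\mathcal D(P''\varphi_0)=P'\varphi_0$. Applying (28) to $\varphi-(1+\sqrt\mu P'')\varphi_0$ gives an expansion of the form (26) for $\varphi$. Since $\boldsymbol w_k/\sqrt\mu=x+\sqrt\mu y_k$, one more Taylor expansion and (29) give (26). ∎

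### E. Main theorems

*Theorem 1 (Smooth density at every agent):* Suppose Assumptions 1–3 hold. For each integer $r\ge0$ and each bounded set in $\mathbb R^{NM}$, there is $\mu_0>0$ with the following property. For every $\mu\in(0,\mu_0)$ and every stationary distribution of (3)–(5) supported in that set, each $\boldsymbol w_k$ has a $C^r$ density. If Assumption 4 also holds, this applies to the unique stationary distribution.

*Proof:* Take $K=M+r+1$ in Lemma 6. The characteristic function is then integrable against $(1+|\xi|)^r$, and Fourier inversion gives the density. The last statement follows from Lemma 7. ∎

*Theorem 2 (Local Gaussian limit):* Suppose Assumptions 1–5 hold. For each integer $r\ge0$ there are $C$ and $\mu_0>0$ such that (8) holds for every agent and every $\mu\in(0,\mu_0)$.

*Proof:* Take $K=M+r+2$ and $\kappa=1/(4(2M+r+6))$. In the Fourier inversion formula for $f_k$, use Lemma 9 on $|\eta|\le\mu^{-\kappa}$, and use Lemmas 6 and 8 elsewhere. This gives

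$$\|f_k-(1+\sqrt\mu\,\widetilde P_k)f_\Pi\|_{C^r}\le C\mu^{3/4-\kappa(M+r+6)}=C\mu^{1/2+\kappa M},$$

where $\widetilde P_k$ is a polynomial with bounded degree and coefficients. The $C^r$ estimate follows, and so does the $L^1$ estimate on the ball of radius $\mu^{-\kappa}$. Outside that ball, both $f_k$ and $f_\Pi$ have mass $o(\sqrt\mu)$, by (25) and the bound on $y$. ∎

*Corollary 1 (Single realization):* Under Assumptions 1–5, fix a small $\mu$ and any initial state. Let $\mathcal B_i$ be balls centered at $w^o$ with radii tending to zero. If $\sum_i\operatorname{vol}\mathcal B_i<\infty$, then almost surely $\boldsymbol w_{k,i}\in\mathcal B_i$ for only finitely many $i$. Otherwise (9) holds almost surely.

*Proof:* From time $i$ onward, couple the run with a stationary one that uses the same letters. By Lemma 7 and the boundedness of the density, for $j>i$,

$$\big|\Pr\{\boldsymbol w_{k,j}\in\mathcal B_j\mid\boldsymbol\omega_1,\dots,\boldsymbol\omega_i\}-\Pr\{\boldsymbol w_k\in\mathcal B_j\}\big|\le C'(1-c\mu)^{j-i},$$

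where $C'$ may depend on $\mu$ and the initial state. By continuity of the density, $\Pr\{\boldsymbol w_k\in\mathcal B_j\}\sim\mu^{-M/2}f_k(0)\operatorname{vol}\mathcal B_j$. The summable case follows from the Borel–Cantelli lemma.

In the other case, the displayed bound shows that the count $\boldsymbol n_j$ of visits up to time $j$ has variance $O(\mathbb E\boldsymbol n_j)$. Apply Chebyshev's inequality and the Borel–Cantelli lemma at the first times when $\mathbb E\boldsymbol n_j$ exceeds the successive squares. Monotonicity then gives $\boldsymbol n_j/\mathbb E\boldsymbol n_j\to1$ almost surely, and Theorem 2 evaluates $f_k(0)$. ∎

In particular, the error of a single run falls below $i^{-1/M}$ infinitely often, but below $i^{-1/M-\epsilon}$ only finitely often for each $\epsilon>0$.

The dependence of $\mu_0$ on $r$ cannot be removed. Under Assumption 4, every point of the support of $\boldsymbol w_k$ has mass at least $p_{\min}^n$ within distance $C(1-c\mu)^n$, where $p_{\min}$ is the smallest letter probability. A $C^r$ density vanishes to order $r$ at the boundary of its compact support, which forces $r\le C/\mu$. Our constants also depend on the network, and we make no claim of uniformity as $N$ grows or as $\rho$ tends to zero.
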